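# Dynamic Pricing and Learning with Unequal Selling Seasons: The Endogeneity Bias Is Optimal

Claude

*Autonomous unpublished manuscript*

A seller with a finite inventory changes her price as stock runs down. Den Boer and Zwart (2015) showed that this variation suffices to learn a demand curve shared by all selling seasons. We ask what she learns when each season has its own unobserved demand shock. Prices are then high when demand is strong, and pooled maximum likelihood underestimates price sensitivity.

We prove that this bias is essentially the best one she could have chosen. For long seasons, scarce inventory and small shocks of size at most $s$, the long-run loss of the myopic strategy is at most $1+O(s)$ times the smallest loss obtainable from any parameter value, plus a constant. Price sensitivity is underestimated by the factor $\gamma\ge 1$ that solves $\gamma^2-\gamma=\kappa$, where $\kappa$ is a normalized shock variance, unless a bound on the parameter is reached first. Giving the seller the true parameters can lower her revenue by an amount proportional to the season length.

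*Key words:* dynamic programming: Markov; marketing: pricing, estimation; price endogeneity; self-tuning control

## 1. Introduction

### 1.1. Introduction and Motivation

A hotel that prices the rooms for a given night uses a *price table*, which lists a price for every stock level and every number of remaining periods. Because the table produces different prices within one season, it generates the data from which demand can be estimated. Den Boer and Zwart (2015) call this *endogenous learning*. They show that a seller who pools all seasons, fits one demand curve, and uses the table that is optimal for the fit, learns the true curve without experimenting.

Their seasons are statistically identical. In reality some nights are more popular than others, for reasons the hotel does not record. On such a night rooms sell quickly and the table raises the price. The price variation is thus also endogenous in the econometric sense, and it makes demand look less elastic than it is. The biased estimate changes the table, which changes the data, which changes the bias.

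Where does this loop end, and what does it cost? The usual advice is to remove the bias with instruments or experiments. We show that a seller who removes it and keeps her pricing method loses revenue.

### 1.2. Contributions

Let $S$ be the season length, and let $\gamma$ be the true price sensitivity divided by the one used to compute the table.

First, we determine the loss of a table computed from wrong parameters (Theorems 1 and 2). If the table has the right price level, the leading term is a known constant times

$$W(\gamma)\log S,\qquad W(\gamma)=\frac{\gamma^2+\kappa}{2\gamma-1}.$$

Second, we determine the long-run behavior of the estimates, almost surely and from any initial value (Theorem 3). The next value of $\gamma$ is approximately $1+\kappa/\overline W$, where $\overline W$ is the average of $W$ over past seasons. The fixed-point equation $\gamma=1+\kappa/W(\gamma)$ and the optimality condition $W'(\gamma)=0$ both reduce to

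$$\gamma^2-\gamma=\kappa .$$

The seller does not know that shocks exist, and her likelihood contains no revenue term. She nevertheless finds the table that copes with the shocks best.

### 1.3. Literature

The closest work is den Boer and Zwart (2015). We use their model, a discrete-time version of Gallego and van Ryzin (1994), and the strategy in their Remark 3. For known demand, Jasin (2014) and Wang and Wang (2022) show that optimal revenue lies $\Theta(\log S)$ below the deterministic bound. Theorem 1 gives the coefficient, and extends it to tables computed from wrong parameters.

Unobserved demand levels are studied by Aviv and Pazgal (2005) and Farias and Van Roy (2010), whose sellers model them explicitly. Chen and Farias (2013) prove constant-factor guarantees for re-optimization under demand shocks. Nambiar et al. (2019) remove price endogeneity by random price perturbations, and Garcia et al. (2022) address it in hotel data with a control function.

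Repeated estimation and optimization with a wrong model can be harmful (Cooper et al. 2006) or harmless (Besbes and Zeevi 2015), and can raise prices under competition (Baek et al. 2026). Esponda and Pouzo (2016) give a general notion of its steady states.

That biased estimates can produce an optimal controller is the *self-tuning* idea of Åström and Wittenmark (1973). Their argument uses the uncorrelated prediction errors of a minimum-variance regulator. Here the errors remain correlated within each season, and a different argument is needed. We know of no earlier result on the optimality of the bias created by inventory-based pricing.

### 1.4. Organization

Section 2 describes the model and Section 3 states the results. Section 4 gives an example, and Section 5 discusses their scope. The proofs follow the references.

**Notation.** We write $L=\log S$. The letter $K$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the primitives $h,\rho,p_l,p_h,B,\beta^{(0)}$ below. They do not depend on $S$ or on the shock distribution. We write $X\asymp Y$ if $X/K\le Y\le KX$, and $\|X\|_j=(E|X|^j)^{1/j}$.

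## 2. Model Primitives

### 2.1. Model Formulation

Seasons $k=1,2,\dots$ each have $S$ periods and start with $C=\rho S$ units, where $\rho\in(0,1)$ is fixed and $\rho S$ is an integer. Periods are numbered backwards, $t=S,\dots,1$. In period $t$ the seller holds $c_t$ units, posts a price $p_t\in[p_l,p_h]\subset(0,\infty)$, and sells $d_t\in\{0,1\}$ units. Thus $c_{t-1}=c_t-d_t$, with $d_t=0$ if $c_t=0$. The final stock $c_0$ is worthless.

### 2.2. Demand Distribution

Demand curves have the form $h(\beta_0+\beta_1p)$. We describe them by their *clearing price* $m$ and *sensitivity* $b$. With $z$ defined by $h(z)=\rho$, let

$$f_\beta(p)=h\big(z-b(p-m)\big),\qquad \beta=(m,b)\in B=[m_l,m_u]\times[b_l,b_u],\quad b_l>0 .$$

On the range of arguments that can occur, $h$ is three times continuously differentiable, $0<h<1$, $\dot h>0$, $(\log h)''\le0$ and $(\log(1-h))''<0$. This covers linear, exponential, logit and probit demand.

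We assume that the seller knows inventory to be scarce:

$$p_l<m_l,\qquad m_u<p_h,\qquad m_l\,b_l\,\dot h(z)>\rho. \tag{1}$$

The last inequality says that every curve in $B$ is elastic at its clearing price.

Let $\beta^{(0)}=(m_0,b_0)$ be an interior point of $B$. Season $k$ has its own parameter

$$\eta_k=(m_0+\xi_k,\ b_0+\zeta_k).$$

The shocks $(\xi_k,\zeta_k)$ are i.i.d. and unobserved, with $E\xi=0$ and $|\xi|,|\zeta|\le s$. Given $\eta_k$ and the past, a period with stock produces a sale with probability $f_{\eta_k}(p_t)$.

### 2.3. Full-information Optimal Solution

Let $g_\beta(a)=\max_{p\in[p_l,p_h]}(p-a)f_\beta(p)$. If demand is known to be $f_\beta$, the optimal revenue-to-go satisfies $V_\beta(0,t)=V_\beta(c,0)=0$ and

$$V_\beta(c,t)=V_\beta(c,t-1)+g_\beta\big(a_\beta(c,t-1)\big),\qquad a_\beta(c,t)=V_\beta(c,t)-V_\beta(c-1,t).$$

The maximizing prices form the table $\pi_\beta(c,t)$. They are allowed to equal $p_l$ or $p_h$.

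Write $R_\beta(q)=qf_\beta^{-1}(q)$ for the revenue rate at sale probability $q$. Then

$$R_\beta'=p-\frac{h}{b\dot h},\qquad R_\beta''=-\frac{2-h\ddot h/\dot h^2}{b\dot h}\le-\frac1K .$$

Hence the table is unique, and (1) gives $R_\beta'(\rho)\ge1/K$. We put

$$A_\beta=-\tfrac12R_\beta''(\rho),\qquad \nu_\beta=b\,\dot h(z),\qquad \sigma^2=\rho(1-\rho),$$

and omit the subscript when $\beta=\beta^{(0)}$.

### 2.4. Loss Measure

Consider a season with parameter $\eta=(m_\eta,b_\eta)$ that is priced with $\pi_\beta$. Let $\ell(\beta,\eta)$ be $Cm_\eta$ minus its expected revenue, and define

$$\operatorname{Loss}(\beta)=E\,\ell(\beta,\eta_1).$$

This equals $Cm_0$ minus the expected revenue of $\pi_\beta$, so differences in loss are differences in revenue.

Let $q_t=f_\eta(p_t)\mathbf 1_{c_t>0}$ and $w_t=q_t-\rho$. Set $R_\eta(0)=0$ and

$$\Gamma_\eta(q)=R_\eta(\rho)+R_\eta'(\rho)(q-\rho)-R_\eta(q).$$

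Since $E\sum_tw_t=-Ec_0$ and $SR_\eta(\rho)=Cm_\eta$,

$$\ell(\beta,\eta)=E\sum_t\Gamma_\eta(q_t)+R_\eta'(\rho)\,Ec_0 .$$

Strong concavity of $R_\eta$ and $\Gamma_\eta(0)=\rho^2/\nu_\eta>0$ now give

$$\ell(\beta,\eta)\asymp E\sum_tw_t^2+Ec_0, \tag{2}$$

$$\ell(\beta,\eta)=A_\eta\, E\sum_tw_t^2+O\Big(E\sum_t|w_t|^3+Ec_0\Big). \tag{3}$$

## 3. Main Result: a Case of Self-Tuning

Throughout, $S\ge S_0$ and $s\le s_0$, where $S_0$ is sufficiently large and $s_0>0$ sufficiently small. Both depend only on the primitives. In particular, the shocks need not shrink as $S$ grows.

### 3.1. The Loss of a Wrong Table

A table can be wrong in its price level and in its sensitivity. The first theorem quantifies both errors.

**THEOREM 1.** *Let $\beta=(m,b)$ and $\eta$ lie in $B$, and put $\gamma=b_\eta/b$ and $\theta=\nu_\eta(m_\eta-m)$.*

*(a) If $\gamma\ge3/4$, then $E\sum_t|w_t|^3+Ec_0=O(1+S|\theta|^3)$ and*

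$$\ell(\beta,\eta)=A_\eta\,\frac{\gamma^2\sigma^2L+S\theta^2}{2\gamma-1}+O(1+S|\theta|^3).$$

*(b) There is a constant $\theta_0>0$ such that $\gamma\le9/10$ and $|\theta|\le\theta_0$ imply $\ell(\beta,\eta)\ge A_\eta(\sigma^2L+S\theta^2)-K$.*

*(c) For each $\theta_1>0$ there is a $K_1$ such that $|\theta|\ge\theta_1$ and $S\ge K_1$ imply $\ell(\beta,\eta)\ge S/K_1$.*

The number $\gamma$ acts as a feedback gain. A seller who thinks that customers are insensitive makes large price corrections when sales run ahead of plan. This overreacts to noise, but it removes a level error quickly.

Taking $\beta=\eta$ and using (3) shows that $E\sum_t(p_t-m)^2\mathbf 1_{c_t>0}=\sigma^2\nu_\beta^{-2}\log S+O(1)$. This accounts for the logarithmic price dispersion that den Boer and Zwart (2015, Section 4.4) observed in simulations.

### 3.2. The Best Table

Define

$$v=E\xi^2,\qquad \kappa=\frac{S\nu^2v}{\sigma^2L},\qquad \Lambda=L+Sv\asymp(1+\kappa)L,\qquad \gamma^*=\frac{1+\sqrt{1+4\kappa}}2 .$$

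Since $\gamma^{*2}-\gamma^*=\kappa$, we have for $\gamma>1/2$

$$W(\gamma)=\frac{\gamma^2+\kappa}{2\gamma-1}=\gamma^*+\frac{(\gamma-\gamma^*)^2}{2\gamma-1}. \tag{4}$$

The largest gain available in $B$ is $\gamma_{\max}=b_0/b_l>1$. On $(1/2,\gamma_{\max}]$ the function $W$ is minimized at

$$\gamma^\circ=\min\{\gamma^*,\gamma_{\max}\}.$$

**THEOREM 2.** *The table of the true parameters and the best table satisfy*

$$\operatorname{Loss}(\beta^{(0)})=A\sigma^2(1+\kappa)L+O(1+s\Lambda),$$

$$\inf_{\beta\in B}\operatorname{Loss}(\beta)=A\sigma^2\,W(\gamma^\circ)L+O(1+s\Lambda).$$

### 3.3. Pricing Strategy

The seller treats all seasons as identical.

**Myopic strategy.** Choose any $\hat\beta_1\in B$. For $k=1,2,\dots$:

- *Pricing:* use the table $\pi_{\hat\beta_k}$ in season $k$.
- *Estimation:* let $\hat\beta_{k+1}$ be a measurably chosen maximizer over $B$ of
$$\sum\big[d_t\log f_\beta(p_t)+(1-d_t)\log(1-f_\beta(p_t))\big],$$
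where the sum runs over all periods with stock in seasons $1,\dots,k$.

### 3.4. Optimality of the Bias

**THEOREM 3.** *Write $\hat\beta_k=(\hat m_k,\hat b_k)$. Almost surely,*

$$\limsup_{k\to\infty}|\hat m_k-m_0|\le K\frac{\Lambda}{S},\qquad \limsup_{k\to\infty}\Big|\frac{b_0}{\hat b_k}-\gamma^\circ\Big|\le K\Big(s+\frac1\Lambda\Big),$$

*and*

$$\limsup_{k\to\infty}\operatorname{Loss}(\hat\beta_k)\le(1+Ks)\inf_{\beta\in B}\operatorname{Loss}(\beta)+K .$$

Informally, the reason is as follows. A pooled regression slope is a weighted average of a within-season slope and a between-season slope (cf. Mundlak 1978). The within-season slope is essentially correct. Its weight is the price variation within seasons, which by (3) is proportional to the loss $W$. The between-season slope is zero, because every season sells about $C$ units whatever its average price. Its weight, in the same units, is $\kappa$. The fitted sensitivity is therefore $b_0W/(W+\kappa)$, so that $\gamma=1+\kappa/W$.

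The proof shows that each new table has, up to the error terms, at most half the average excess loss of its predecessors. Re-estimation thus acts as a policy improvement step.

Two regimes show what knowing the true parameters would cost. Both follow directly from Theorems 2 and 3.

REMARK 1 (SHOCKS COMPARABLE TO NOISE). Let $\kappa>0$ be fixed, $s=O(\sqrt{L/S})$, and $\gamma^*\le\gamma_{\max}$. In the long run the myopic seller is within $O(1)$ per season of the best table. She earns

$$A\sigma^2(\gamma^*-1)^2\log S+O(1)$$

more per season than she would with $\beta^{(0)}$.

REMARK 2 (SHOCKS OF FIXED SIZE). Fix the shock distribution, with $v>0$, and let $S\to\infty$. The table of $\beta^{(0)}$ loses $A\nu^2vS\,(1+O(s))$ per season. The myopic seller loses a fraction $1/(2\gamma_{\max}-1)+O(s)$ of this amount.

## 4. Numerical Illustration

Take the logit curve with intercept $2$ and slope $-0.4$ used by den Boer and Zwart (2015), with prices in $[1,20]$. Let $\rho=0.1$, so that $m_0\approx10.5$. The set $B=[9,12]\times[0.15,0.6]$ satisfies (1), and $\gamma_{\max}=8/3$. Table 1 evaluates the leading terms of Theorems 2 and 3. It is not a simulation.

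**Table 1** Long-run estimate and loss per season, with losses in units of $A\sigma^2\log S$

| $\kappa$ | Estimated sensitivity | Loss with true parameters | Myopic loss = best loss |
|---|---|---|---|
| 0 | 0.400 | 1 | 1 |
| 0.75 | 0.267 | 1.75 | 1.5 |
| 2 | 0.200 | 3 | 2 |
| 3.75 | 0.160 | 4.75 | 2.5 |
| 20 | 0.150 | 21 | 6.26 |

For scale, with $C=100$ and $S=1000$, a standard deviation of $1$ in the clearing price gives $\kappa\approx2.1$. We have not computed $S_0$ and $s_0$.

## 5. Extensions

Theorem 3 compares the myopic strategy with every table that the seller's method can produce from $B$. It makes no comparison with policies that estimate the current shock during the season, which can do better. It also gives no rate of convergence in $k$.

Two extensions remain open. Without (1), the bias may persuade the seller that demand is inelastic at the clearing price, so that she stops trying to sell her stock. Our argument does not apply in that case. It also uses that a shock is constant during its season, and we do not claim self-tuning for shocks that vary within a season.

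# Proofs

Section EC.1 proves the theorems, using two lemmas from Section EC.2. Lemma EC.1 is independent of the theorems. Lemma EC.2 uses Theorem 1 and is needed only for Theorem 3.

By (1) we can fix $\delta>0$ such that, for all $\beta\in B$,

$$[\rho-3\delta,\rho+3\delta]\subset\big(f_\beta(p_h),f_\beta(p_l)\big)\qquad\text{and}\qquad R_\beta'(\rho+3\delta)>0 .$$

## EC.1. Proofs of Main Theorems

### Proof of Theorem 1

Put $Z_t=c_t-\rho t$, $y_t=Z_t/t$ and $\varepsilon_t=d_t-q_t$. The $\varepsilon_t$ are martingale differences bounded by one, $Z_S=0$, and

$$Z_{t-1}=Z_t-w_t-\varepsilon_t .$$

If $t\ge t_1$ and $|y_t|\le\delta/2$, Lemma EC.1(i) gives $p_t-m=-y_t/\nu_\beta+O(y_t^2+t^{-1}\log t)$. Expanding $f_\eta$ at $m_\eta$ then yields

$$w_t=\theta+\gamma y_t+O\big(y_t^2+\theta^2+t^{-1}\log t\big). \tag{EC.1}$$

**Step 1: Linearization.** Define

$$D_t=|\theta|(S/t)^{3/10},\qquad e_t=t^{-1/3}+D_t .$$

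For part (a) let $t_0=\lceil N_1(1+S|\theta|^3)\rceil$, with $N_1$ a large constant. We may assume $t_0\le S$, since otherwise all quantities in (a) are $O(S)=O(t_0)$. For part (b) let $t_0=\lceil S/100\rceil$.

In both cases

$$(t/r)^\gamma\le K(t/r)^{3/4}\qquad(t_0\le t\le r\le S). \tag{EC.2}$$

Moreover, we can arrange that $t_0\ge t_1$ and that $\max_{t\ge t_0}e_t$ is as small as we wish. In (a) this is done by increasing $N_1$, because $D_t\le N_1^{-3/10}|\theta|^{1/10}$. In (b) it is done by decreasing $\theta_0$ and increasing $S_0$.

For $t_0\le t\le S$ let

$$\alpha_t=\frac1t\sum_{r=t}^{S-1}\Big(\frac tr\Big)^{\gamma},\qquad M_t=\frac1t\sum_{r=t}^{S-1}\Big(\frac tr\Big)^{\gamma}\varepsilon_{r+1},\qquad \lambda_t=\frac1{t^2}\sum_{r=t}^{S-1}\Big(\frac tr\Big)^{2\gamma}.$$

By (EC.2), $\alpha_t\le K(S/t)^{1/4}$ and $\lambda_t\le K/t$. Fix a constant $N\ge 3$ with $|\theta|\alpha_t\le(N-2)e_t$, and let $G_t$ be the event that $|y_r|\le Ne_r$ for all $t\le r\le S$. We take $e_t$ small enough that $Ne_t\le\delta/2$.

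On $G_{t+1}$, equation (EC.1) gives, for $t\le r<S$,

$$Z_r=\Big(\frac r{r+1}\Big)^\gamma Z_{r+1}-\theta-\varepsilon_{r+1}+O(N^2e_r^2).$$

We solve this recursion. Since $e_r\le e_t(t/r)^{3/10}$ and $3/4+6/10>1$, the errors sum to $O(N^2te_t^2)$. Therefore

$$y_t=-\theta\alpha_t-M_t+O(N^2e_t^2)\qquad\text{on }G_{t+1}. \tag{EC.3}$$

Take $e_t$ so small that the last term is at most $e_t$ in absolute value. Then $G_{t+1}$ and $|M_t|\le t^{-1/3}$ together imply $G_t$.

Azuma's inequality gives $P(|M_t|>x)\le2\exp(-x^2t/K)$. As $G_S$ always holds,

$$\|M_t\|_4\le Kt^{-1/2},\qquad P(G_t^c)\le\sum_{r\ge t}2\exp(-r^{1/3}/K)\le Kt^{-12}. \tag{EC.4}$$

**Step 2: Proof of (a).** We show that all errors are $O(t_0)$. The periods $t<t_0$ contribute at most $t_0$ to $\sum w_t^2$ and to $\sum|w_t|^3$. On $G_t$ we have $c_0\le c_t\le t$, so (EC.4) gives $Ec_0=O(t_0)$. The remaining sums in this step run over $t_0\le t\le S$.

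Let $\tilde w_t=\theta(1-\gamma\alpha_t)-\gamma M_t$. Then

$$\|\tilde w_t\|_4\le K(t^{-1/2}+D_t),\qquad \|w_t-\tilde w_t\|_3\le Ke_t^2 .$$

The second bound follows from (EC.1) and (EC.3) on $G_t$, and from Hölder's inequality and (EC.4) on $G_t^c$.

We have $\sum D_t^3=O(S|\theta|^3)$ and $\sum D_tt^{-2/3}=O(|\theta|S^{1/3})$, and both are $O(t_0)$. With Young's inequality it follows that

$$\sum\Big[(t^{-1/2}+D_t)^3+(t^{-1/2}+D_t)e_t^2+e_t^4+e_t/t\Big]=O(t_0).$$

Hence $\sum E|w_t|^3=O(t_0)$ and, because $EM_t=0$,

$$\sum Ew_t^2=\theta^2\sum(1-\gamma\alpha_t)^2+\gamma^2\sum EM_t^2+O(t_0). \tag{EC.5}$$

For the second sum, $E\varepsilon_r^2=E[q_r(1-q_r)]=\sigma^2+O(e_r)$, so $EM_t^2=\sigma^2\lambda_t+O(e_t/t)$. Comparison with an integral gives

$$\lambda_t=\frac{1-(t/S)^{2\gamma-1}}{(2\gamma-1)t}+O(t^{-2}).$$

Thus $\sum EM_t^2=\sigma^2L/(2\gamma-1)+O(t_0)$.

For the first sum, the same comparison gives $1-\gamma\alpha_t=\varphi(t/S)+O(1/t)$, where

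$$\varphi(x)=1-\frac\gamma x\int_x^1\Big(\frac xr\Big)^\gamma dr=\frac{\gamma x^{\gamma-1}-1}{\gamma-1},$$

read as $1+\log x$ if $\gamma=1$. We have

$$\int_0^1\varphi^2=\frac1{2\gamma-1},\qquad |\varphi(x)|+x|\varphi'(x)|\le Kx^{-1/4}.$$

Replacing $\theta^2\sum(1-\gamma\alpha_t)^2$ by $S\theta^2\int_0^1\varphi^2$ therefore costs at most

$$K\theta^2\sqrt{St_0}\le K(S|\theta|^3)^{2/3}t_0^{1/3}=O(t_0).$$

Inserting both evaluations in (EC.5) and using (3) proves (a).

**Step 3: Proof of (b).** Telescope $V_\eta$ along the path generated by $\pi_\beta$. With $a_t=a_\eta(c_t,t-1)$, this gives

$$\ell(\beta,\eta)-\ell(\eta,\eta)=E\sum_{t:\,c_t>0}\Big[g_\eta(a_t)-\big(R_\eta(q_t)-a_tq_t\big)\Big].$$

Every bracket is nonnegative. Let $q_t^*$ maximize $R_\eta(q)-a_tq$. For $t\ge t_0$ and on $G_t$, Lemma EC.1(i) gives $q_t^*=\rho+y_t+O(L/S)$. This is an interior maximizer, so the bracket is at least $(A_\eta-Ke_t)(q_t-q_t^*)^2$.

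By (EC.1) and (EC.3), on $G_t$,

$$q_t-q_t^*=\theta+(\gamma-1)y_t+O(e_t^2)=\theta(t/S)^{\gamma-1}-(\gamma-1)M_t+O(\theta^2+S^{-2/3}).$$

Jensen's inequality, $EM_t=0$ and (EC.4) give

$$E\big[(q_t-q_t^*)^2\mathbf 1_{G_t}\big]\ge0.99\,\theta^2(t/S)^{2\gamma-2}-K(\theta^4+S^{-4/3}).$$

Now $2\gamma-2\le-1/5$ and $\int_{1/100}^1x^{-1/5}dx>1.2$. Summing over $t\ge t_0$, with $\theta_0$ small and $S_0$ large, yields

$$\ell(\beta,\eta)-\ell(\eta,\eta)\ge A_\eta S\theta^2-K .$$

By (a), $\ell(\eta,\eta)=A_\eta\sigma^2L+O(1)$. This proves (b).

**Step 4: Proof of (c).** Let $0<\epsilon\le\delta/4$. During the first $\lfloor\epsilon S\rfloor$ periods we have $|y_t|\le2\epsilon$, so $p_t=m+O(\epsilon+L/S)$ by Lemma EC.1(i). If $\epsilon$ is small and $S$ is large in terms of $\theta_1$, then $|w_t|\ge\theta_1/K$ in all these periods. The claim follows from (2). □

### Proof of Theorem 2

For $s_0$ small, $\eta=(m_0+\xi,b_0+\zeta)$ lies in $B$, and the ratios $A_\eta/A$, $\nu_\eta/\nu$ and $b_\eta/b_0$ are $1+O(s)$. Let $\beta=(m,b)$, $\gamma=b_0/b$ and $\bar m=m-m_0$. Then $\theta=\nu_\eta(\xi-\bar m)$, and

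$$E(\xi-\bar m)^2=v+\bar m^2,\qquad E|\xi-\bar m|^3\le4(sv+|\bar m|^3).$$

If $\gamma\ge4/5$, then $b_\eta/b\ge3/4$. Averaging Theorem 1(a) over the shock gives

$$\operatorname{Loss}(\beta)=A\sigma^2W(\gamma)L+\frac{A\nu^2S\bar m^2}{2\gamma-1}\big(1+O(s+|\bar m|)\big)+O(1+s\Lambda). \tag{EC.6}$$

Taking $\beta=\beta^{(0)}$ proves the first assertion. Taking $\beta=(m_0,b_0/\gamma^\circ)$ proves the upper bound in the second.

For the lower bound, fix a small constant $\epsilon>0$ and let $s_0\le\epsilon/2$. There are three cases.

- If $|\bar m|\le\epsilon$ and $\gamma\ge4/5$, the middle term of (EC.6) is nonnegative and $W(\gamma)\ge W(\gamma^\circ)$.
- If $|\bar m|\le\epsilon$ and $\gamma<4/5$, Theorem 1(b) gives $\operatorname{Loss}(\beta)\ge A\sigma^2(1+\kappa)L-K(1+s\Lambda)$.
- If $|\bar m|>\epsilon$, Theorem 1(c) gives $\operatorname{Loss}(\beta)\ge S/K$. For $s_0$ small and $S_0$ large, this exceeds $A\sigma^2(1+\kappa)L=A(\sigma^2L+S\nu^2v)$.

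Since $1+\kappa=W(1)\ge W(\gamma^\circ)$, the lower bound holds in each case. □

### Proof of Theorem 3

We have $\Lambda\sqrt{L/S}=L^{3/2}S^{-1/2}+\sqrt v\sqrt{SvL}\le K+s\Lambda$. Replacing $s$ by $\max\{s,\sqrt{L/S}\}$ therefore changes $1+s\Lambda$ and $s+1/\Lambda$ by at most a constant factor. In Steps 1–6 we make this replacement, so that

$$\Lambda\le2Ss^2 .$$

The value of $S$ is fixed, and $o(1)$ refers to $k\to\infty$. Statements involving $k$ hold almost surely for all sufficiently large $k$.

**Step 1: The average loss is $O(\Lambda)$.** In this step we use the coordinates $(\beta_0,\beta_1)=(z+bm,-b)$, in which $B$ is convex. The negative log-likelihood $F_j$ of season $j$ is convex and Lipschitz. Its Hessian is at least $K^{-1}\sum(1,p_t)^T(1,p_t)$, where the sum runs over the periods with stock and no sale.

Given the past, a season has no sales at all with probability at least a positive constant depending on $S$. Such seasons therefore have positive lower density. By Lemma EC.1(i) and (iii), their first and last prices differ by at least $1/K$. It follows that $F_1+\dots+F_{k-1}$ is strongly convex, with a modulus growing linearly in $k$. For some $\epsilon_S>0$, the optimality of $\hat\beta_k$ and $\hat\beta_{k+1}$ then gives

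$$\epsilon_S\,k\,\|\hat\beta_{k+1}-\hat\beta_k\|^2\le F_k(\hat\beta_k)-F_k(\hat\beta_{k+1}).$$

Thus $\hat\beta_{k+1}-\hat\beta_k\to0$.

Induction on $k$ gives the "be the leader" inequality of Kalai and Vempala (2005):

$$\sum_{j\le k}F_j(\hat\beta_{j+1})\le\sum_{j\le k}F_j(\hat\beta_{k+1})\le\sum_{j\le k}F_j(\beta^{(0)}).$$

Hence $\sum_{j\le k}[F_j(\hat\beta_j)-F_j(\beta^{(0)})]\le o(k)$. By the strong law for bounded martingale differences, the same bound holds when each term is replaced by its expectation given the previous seasons.

Write $\hat q_t=f_{\hat\beta_j}(p_t)\mathbf 1_{c_t>0}$, and let $\operatorname{KL}$ be the relative entropy between Bernoulli distributions. The conditional expectation of the $j$-th term is

$$E\sum_{t:\,c_t>0}\big[\operatorname{KL}(q_t,\hat q_t)-\operatorname{KL}(q_t,f_{\beta^{(0)}}(p_t))\big]\ \ge\ 2E\sum_t(q_t-\hat q_t)^2-K\big(Sv+s^2\operatorname{Loss}(\hat\beta_j)\big).$$

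Here we used Pinsker's inequality, the bound $|q_t-f_{\beta^{(0)}}(p_t)|\le K(|\xi|+s|w_t|)$, and (2). Applying Lemma EC.2 and absorbing the term with $s^2$, we obtain

$$\frac1k\sum_{j\le k}\operatorname{Loss}(\hat\beta_j)\le K\Lambda. \tag{EC.7}$$

**Step 2: Moments of the prices.** In a season with parameter $\eta$, put

$$u_t=p_t-m_\eta,\qquad x_t=p_t-m_0=u_t+\xi .$$

For a per-period quantity $X$, define

$$\langle X\rangle=\frac1k\sum_{j\le k}E_{\hat\beta_j}\sum_{t:\,c_t>0}X_t .$$

Here $E_\beta$ is the expectation over the shock and the sales of an independent season priced with $\pi_\beta$.

With stock, $|w_t|\asymp|u_t|$ and $w_t=-\nu_\eta u_t+O(u_t^2)$. Without stock, $w_t=-\rho$. Now condition on $\eta$, and use (2) and $E\sum_tw_t=-Ec_0$. This shows that the expected number of periods without stock, $E\sum_{c_t>0}u_t^2$, and $|E\sum_{c_t>0}u_t|$ are all at most $K\ell(\beta,\eta)$.

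Multiplying by the relevant functions of the shock, and using (EC.7) and $E\xi=0$, gives

$$\begin{gathered}\langle1\rangle=S-O(\Lambda),\qquad \langle u\rangle,\ \langle u^2\rangle=O(\Lambda),\\ \langle\xi\rangle,\ \langle\xi u\rangle,\ \langle\zeta u\rangle=O(s\Lambda),\qquad \langle\xi^2\rangle=Sv+O(s^2\Lambda).\end{gathered} \tag{EC.8}$$

In particular, $\langle x^2\rangle=O(\Lambda)$ and $\langle\xi x\rangle=Sv+O(s\Lambda)$.

**Step 3: The price level is learned.** Describe a candidate $\beta=(m,b)$ by $(\mu,b)$, where $\mu=b(m-m_0)$. These coordinates are affine in $(\beta_0,\beta_1)$, and $f_\beta(p)=h(z+\mu-bx)$. The true argument of $h$ exceeds the candidate's by

$$\Delta=b_0\xi+(b-b_0)x-\zeta u-\mu .$$

Consider the derivative of one period's log-likelihood with respect to the argument of $h$. By the mean value theorem, its conditional mean is $J\Delta$, where

$$J\asymp1,\qquad J=J_0+O(|x|+|\xi|+|\mu|),\qquad J_0=\dot h(z)^2/\sigma^2 .$$

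The gradients of the $F_j$ are uniformly bounded and uniformly Lipschitz on $B$, so the martingale strong law holds uniformly on $B$. Consequently, $1/k$ times the gradient of the pooled log-likelihood with respect to $(\mu,-b)$ equals

$$\big(\langle J\Delta\rangle,\ \langle J\Delta x\rangle\big)+o(1),\qquad\text{uniformly on }B.$$

From now on the candidate is $\hat\beta_{k+1}$. By (EC.8) and the Cauchy–Schwarz inequality,

$$\langle J\Delta\rangle=-\mu\langle J\rangle+O(\Lambda)+O\big(|\mu|\sqrt{S\Lambda}\big),$$

where $\langle J\rangle\ge S/K$ and $\sqrt{S\Lambda}\le2Ss$. The segment from $(\mu,b)$ to $(0,b)$ lies in $B$, so optimality gives $\mu\langle J\Delta\rangle\ge-o(1)$. For $s$ small it follows that

$$|\mu|\le K\Lambda/S\le Ks^2. \tag{EC.9}$$

This proves the first assertion of the theorem.

It also gives $|\mu|\langle|x|\rangle=O(s\Lambda)$. Using (EC.8) once more,

$$\langle J\Delta x\rangle=J_0b_0Sv+(b-b_0)\langle Jx^2\rangle+O(s\Lambda). \tag{EC.10}$$

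Since $m_0\in(m_l,m_u)$ and $\mu$ is small, $(\mu,b')$ lies in $B$ for every $b'\in[b_l,b_u]$. Optimality therefore gives

$$\langle J\Delta x\rangle\le o(1)\ \text{ if }b>b_l,\qquad \langle J\Delta x\rangle\ge-o(1)\ \text{ if }b<b_u. \tag{EC.11}$$

**Step 4: Eventually $\gamma_k:=b_0/\hat b_k\ge4/5$.** Consider a season priced with $\pi_{\hat\beta_j}$, for $j$ large. Let $n$ be the number of periods with stock in which $|\hat q_t-\rho|\ge\delta$. By (EC.9), $|x_t|\ge1/K$ in these periods, so $n\le K\sum_{c_t>0}x_t^2$.

In the last $c_0$ periods we have $c_t\ge t$, so Lemma EC.1(iii) gives $c_0\le n$. Suppose instead that the last unit is sold in a period $t\ge t_1$. Then for each positive integer $c\le(\rho-2\delta)t$, a sale occurred in some state $(c,r)$ with $r\ge t$. Lemma EC.1(ii) gives $n\ge\lfloor(\rho-2\delta)t\rfloor$.

The final stock and the number of periods without stock are thus both $O(1+n)$. By Theorem 1(a) and (2), given $\eta$,

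$$L/K\le\ell(\eta,\eta)\le\ell(\hat\beta_j,\eta)\le K\Big(1+S\xi^2+E\sum_{c_t>0}x_t^2\Big).$$

Averaging gives $\Lambda\le K(1+Sv+\langle x^2\rangle)$.

If $\hat b_{k+1}>5b_0/4$, then (EC.10) and (EC.11) give $Sv+\langle x^2\rangle\le Ks\Lambda$. Hence $\Lambda\le K(1+s\Lambda)$, which is false for $s_0$ small and $S_0$ large. So there is a finite random $k_0$ such that $\gamma_j\ge4/5$ and $|\hat m_j-m_0|\le K\Lambda/S$ for all $j\ge k_0$.

**Step 5: The recursion for the gain.** Let $\overline W_k$ be the average of $W(\gamma_j)$ over $k_0\le j\le k$, and put $\omega=s+1/\Lambda$. On $[4/5,\gamma_{\max}]$ we have

$$W\asymp1+\kappa,\qquad |W'|\le K(1+\kappa).$$

For $j\ge k_0$, equations (EC.6) and (EC.9) and Theorem 1(a) give

$$\operatorname{Loss}(\hat\beta_j)=A\sigma^2W(\gamma_j)L+O(\omega\Lambda),\qquad E_{\hat\beta_j}\Big[\sum_t|w_t|^3+c_0\Big]=O(\omega\Lambda). \tag{EC.12}$$

Since $w_t^2=\nu_\eta^2u_t^2\mathbf 1_{c_t>0}+O(|w_t|^3)$, equation (3) turns this into

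$$\nu^2\langle u^2\rangle=\sigma^2\overline W_kL+O(\omega\Lambda),\qquad \langle|u|^3\rangle=O(\omega\Lambda).$$

With (EC.8) we obtain

$$\nu^2\langle Jx^2\rangle=J_0\sigma^2(\overline W_k+\kappa)L+O(\omega\Lambda).$$

Substituting in (EC.10), with $\gamma=\gamma_{k+1}$,

$$\frac{\nu^2\langle J\Delta x\rangle}{J_0b_0\sigma^2L}=\kappa+\Big(\frac1\gamma-1\Big)(\overline W_k+\kappa)+O\big(\omega(1+\kappa)\big)=\frac{\overline W_k}{\gamma}\Big[1+\frac\kappa{\overline W_k}-\gamma+O(\omega)\Big].$$

By (EC.11), $\gamma\ge1+\kappa/\overline W_k-K\omega$ unless $\gamma=\gamma_{\max}$. Likewise $\gamma\le1+\kappa/\overline W_k+K\omega$ unless $b=b_u$, in which case $\gamma<1$ and the inequality holds anyway. Therefore

$$\gamma_{k+1}=T(\overline W_k)+O(\omega),\qquad T(X)=\min\{1+\kappa/X,\ \gamma_{\max}\}. \tag{EC.13}$$

**Step 6: Re-estimation improves the table.** Put $W^\circ=W(\gamma^\circ)$. By (4), $\overline W_k\ge W^\circ\ge\gamma^*$. We claim that

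$$0\le W(T(X))-W^\circ\le\tfrac12(X-W^\circ)\qquad\text{for all }X\ge W^\circ. \tag{EC.14}$$

The left inequality holds because $T(X)\in[1,\gamma_{\max}]$.

For the right inequality, note that $1+\kappa/X\le1+\kappa/\gamma^*=\gamma^*$. If $T(X)=\gamma_{\max}$, then $\gamma^\circ=\gamma_{\max}$ and there is nothing to prove. Otherwise $T(X)=1+\kappa/X$, and direct calculation gives

$$X-W(T(X))=\frac{X+\kappa}{X+2\kappa}\cdot\frac{X^2-X-\kappa}{X}.$$

The first factor is at least $1/2$. The second equals $(X-\gamma^*)(X+\gamma^*-1)/X$, which is at least $X-\gamma^*\ge X-W^\circ$. This proves (EC.14). Taking $X=W^\circ$ also shows that $T(W^\circ)=\gamma^\circ$, because the minimizer of $W$ on $(1/2,\gamma_{\max}]$ is unique.

Let $Y=\limsup_k\,(W(\gamma_k)-W^\circ)$, which is finite. Then $\limsup_k\,(\overline W_k-W^\circ)\le Y$, and (EC.13) and (EC.14) give

$$Y\le Y/2+K\omega(1+\kappa).$$

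Hence $Y=O(\omega(1+\kappa))$. On $[W^\circ,\infty)$ the map $T$ has Lipschitz constant at most $\kappa/(W^\circ)^2\le K/(1+\kappa)$. So (EC.13) gives $\limsup_k|\gamma_k-\gamma^\circ|=O(\omega)$, which is the second assertion.

Finally, (EC.12) and Theorem 2 give

$$\limsup_k\operatorname{Loss}(\hat\beta_k)\le\inf_{\beta\in B}\operatorname{Loss}(\beta)+K(1+s\Lambda).$$

As noted at the start, this bound also holds with the original $s$. By Theorem 2 the infimum is at least $\Lambda/K$, and the third assertion follows. □

## EC.2. Auxiliary Lemmas

**LEMMA EC.1.** *Write $q_\beta(c,t)=f_\beta(\pi_\beta(c,t))$. There is a constant $t_1$ such that, for all $\beta\in B$ and $c,t\ge1$, we have $0\le a_\beta(c,t)\le p_h$ and:*

*(i) $|q_\beta(c,t)-c/t|\le Kt^{-1}\log t$ if $t\ge t_1$ and $|c/t-\rho|\le\delta/2$;*

*(ii) $q_\beta(c,t)\le\rho-\delta$ if $t\ge t_1$ and $c/t\le\rho-2\delta$;*

*(iii) $q_\beta(c,t)\ge\rho+3\delta$ if $c\ge t$.*

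**LEMMA EC.2.** *Let $\beta,\eta\in B$. In a season with parameter $\eta$ priced with $\pi_\beta$, let $\hat q_t=f_\beta(p_t)\mathbf 1_{c_t>0}$. Then*

$$\ell(\beta,\eta)\le K\Big(L+E\sum_t(q_t-\hat q_t)^2\Big).$$

### Proof of Lemma EC.1

We drop the subscript $\beta$. Let $Q(a)$ maximize $R(q)-aq$ over $[f(p_h),f(p_l)]$. The function $Q$ is nonincreasing and Lipschitz, with $Q(R'(q))=q$ and $g'=-Q\in(-1,0)$. Also, $q(c,t)=Q(a(c,t-1))$.

Set $a(0,t)=p_h$. Because $g(p_h)=0$, we have for all $c\ge1$

$$a(c,t+1)=\Psi\big(a(c,t),a(c-1,t)\big),\qquad \Psi(a,\tilde a)=a+g(a)-g(\tilde a).$$

The map $\Psi$ is nondecreasing in both arguments, and $\Psi(a,a)=a$. By induction, $0\le a\le p_h$, and $a(c,t)=0$ for $c>t$. Since $Q(0)\ge\rho+3\delta$, this proves (iii).

The recursion is a monotone difference scheme (cf. Crandall and Majda 1980), and we compare it with two barriers. Fix a smooth $\chi:\mathbb R\to(\rho-3\delta,\rho+3\delta)$ with $0<\chi'\le1$ that is the identity on $[\rho-2\delta,\rho+2\delta]$. Define

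$$U^+(x)=R'(\chi(x))+p_h\delta^{-3}(\rho-\delta-x)_+^3,\qquad U^-(x)=R'(\chi(x))-p_h\delta^{-3}(x-\rho-\delta)_+^3 .$$

On $[-2,3]$ both functions have bounded first and second derivatives, and first derivative at most $-1/K$, uniformly in $\beta$. Furthermore:

- $U^+>0$ everywhere, $U^+(x)\ge p_h$ for $x\le\rho-2\delta$, and $Q(U^+(x))\le\chi(x)\le x$ for $x\ge\rho-2\delta$.
- $U^-\le p_h$ everywhere, $U^-(x)\le0$ for $x\ge\rho+2\delta$, and $Q(U^-(x))\ge\chi(x)\ge x$ for $x\le\rho+2\delta$.

Let $H_t=\sum_{r=1}^t1/r$. We show by induction on $t$ that, for a large constant $N\ge1$,

$$U^-\Big(\frac{c+NH_t}t\Big)\le a(c,t)\le U^+\Big(\frac{c-NH_t}t\Big)\qquad(c\ge0,\ t\ge1). \tag{EC.15}$$

The upper bound is immediate if $c>t$ or if the argument of $U^+$ is at most $\rho-2\delta$. This covers $t=1$ and $c=0$. In any other state $(c,t+1)$, the number $x=(c-NH_{t+1})/(t+1)$ lies in $(\rho-2\delta,1)$, and $\epsilon:=N/(t+1)<1$. The induction hypothesis and a Taylor expansion give

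$$\begin{aligned}a(c,t+1)&\le\Psi\Big(U^+\Big(x+\frac{x+\epsilon}t\Big),\ U^+\Big(x+\frac{x+\epsilon-1}t\Big)\Big)\\&=U^+(x)+(U^+)'(x)\,\frac{x+\epsilon-Q(U^+(x))}t+O(t^{-2}).\end{aligned}$$

All arguments of $U^+$ lie in $[-2,3]$, so the remainder is uniform in $N$. The middle term is at most $-N/(Kt(t+1))$, which dominates the remainder for $N$ large.

The lower bound is immediate if $c=0$ or if the argument of $U^-$ is at least $\rho+2\delta$. This covers $t=1$. Otherwise $x=(c+NH_{t+1})/(t+1)$ lies in $(0,\rho+2\delta)$, and again $\epsilon<1$. The same expansion, with $-\epsilon$ in place of $\epsilon$, gives

$$a(c,t+1)\ge U^-(x)+(U^-)'(x)\,\frac{x-\epsilon-Q(U^-(x))}t-O(t^{-2})\ge U^-(x).$$

This proves (EC.15).

Both barriers equal $R'$ on $[\rho-\delta,\rho+\delta]$. Applying $Q$ to (EC.15) at $(c,t-1)$ therefore proves (i). In case (ii), $(c+NH_{t-1})/(t-1)\le\rho-\delta$ for $t$ large. Hence $a(c,t-1)\ge U^-(\rho-\delta)=R'(\rho-\delta)$, and applying $Q$ proves (ii). □

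### Proof of Lemma EC.2

Let $\bar a=R_\beta'(\rho)$. Put $a_t=a_\beta(c_t,t-1)$ if $c_t>0$, and $a_t=\bar a$ otherwise. Telescoping $V_\beta$ under the true sale probabilities gives

$$V_\beta(C,S)=E\sum_t\big[R_\beta(\hat q_t)+(q_t-\hat q_t)a_t\big].$$

Substitute $R_\beta(\hat q_t)=\rho m+\bar a(\hat q_t-\rho)-\Gamma_\beta(\hat q_t)$, and use $E\sum_t(q_t-\rho)=-Ec_0$. The result is

$$E\sum_t\Gamma_\beta(\hat q_t)+\bar a\,Ec_0=\ell(\beta,\beta)+E\sum_t(q_t-\hat q_t)(a_t-\bar a).$$

We have $|a_t-\bar a|\le K|\hat q_t-\rho|$. Indeed, if $|\hat q_t-\rho|<3\delta$ then $a_t=R_\beta'(\hat q_t)$, and otherwise $|a_t-\bar a|\le p_h$.

Moreover, $\Gamma_\beta(\hat q_t)\asymp(\hat q_t-\rho)^2$ and $\bar a\ge1/K$, and Theorem 1(a) gives $\ell(\beta,\beta)=O(L)$. Young's inequality now yields

$$E\sum_t(\hat q_t-\rho)^2+Ec_0\le K\Big(L+E\sum_t(q_t-\hat q_t)^2\Big).$$

Since $w_t^2\le2(\hat q_t-\rho)^2+2(q_t-\hat q_t)^2$, the lemma follows from (2). □
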